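# DeCut: Convex Black-Box Tuning at Near-Optimal Reconfiguration Cost using Delayed Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCut minimizes a convex black-box function of $d$ continuous parameters that differ in how expensive they are to change. It works on any known compact convex configuration space and needs only function values, accurate to polylogarithmically many bits. For every $k$ simultaneously, it changes the $k$ heaviest parameters $\tilde O(k^2)$ times. If subgradients are available, it changes them $\tilde O(k)$ times. Here, $\tilde O$ hides powers of $\log(d/\varepsilon)$, where $\varepsilon$ is the target accuracy. For $\varepsilon\le 1/(8\sqrt d)$, both counts are necessary up to logarithms, even if the lighter parameters do not exist.

In that range, we obtain the worst-case cost of convex tuning, up to logarithms, for every monotone reconfiguration cost. It is $\max_k k^2c_k$ with values and $\max_k kc_k$ with subgradients, where $c_k$ is the least cost of changing $d-k+1$ parameters at once. The matching lower bound uses linear constraints between parameters. It holds on a box if the heaviest changed parameter determines the cost.

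## 1 Introduction

This paper presents *DeCut*, a method of *Delayed Cutting Planes* for tuning systems that are expensive to reconfigure.

The starting point is the UDO database tuner of Wang, Trummer, and Basu [1]. UDO distinguishes **Heavy Parameters**, whose changes require a server restart or an index build, from **Light Parameters**. It runs a search over light parameters inside a search over heavy ones. It also postpones and reorders evaluations so that several of them share one reconfiguration. The analysis in [1] addresses convergence. It does not address the quantity that motivates the design: how much reconfiguration does tuning require?

We answer this question for convex metrics. Minimizing a convex function of $k$ variables to high accuracy takes $\tilde\Theta(k^2)$ function values [5–8]. Suppose that $h$ of $d$ parameters are heavy. A flat search needs $\tilde O(d^2)$ runs, but changes heavy parameters $\tilde O(hd)$ times. A nested search changes them $\tilde O(h^2)$ times, but solves the light problem again for each heavy setting. This suggests a trade-off between the two counts.

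*Up to logarithms, there is no trade-off.* DeCut makes $\tilde O(h^2)$ heavy changes within $\tilde O(d^2)$ runs. It does so for all $h$ at once, given only an ordering of the parameters.

Delays are central to the method. Measuring a slope along a heavy parameter requires changing that parameter. DeCut therefore works for long stretches with cutting planes whose heavy slopes it does not yet know. Later, it perturbs each heavy parameter once and replays the whole stretch. The main difficulty is to show that cuts chosen with this incomplete information retain nearly their full value.

Our contributions are as follows.

- We give a cutting-plane method that needs to set the $k$ heaviest parameters only $\tilde O(k)$ times, and to receive their slopes in only $\tilde O(k)$ batches, for all $k$ at once (Theorem 6.1).
- We implement it from function values, with $\tilde O(k^2)$ changes to those parameters (Theorem 6.6).
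- For $\varepsilon\le1/(8\sqrt d)$, we determine the cost of convex tuning for every monotone reconfiguration cost, up to logarithms and in the worst case over configuration spaces (Theorems 6.7 and 6.8).

We assume convexity but no smoothness. Discrete choices, such as whether an index exists, are outside our model. Computation between runs is not charged.

Section 2 defines the model and Section 3 outlines the method. Section 4 describes how configurations are evaluated and Section 5 how they are chosen. Section 6 contains the analysis. Section 7 compares the bounds with those of baselines, and Section 8 discusses related work.

## 2 Formal Model

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

**Definition 2.1.** A **Tuning Instance** consists of a known compact convex set $C\subset\mathbb R^d$, an unknown continuous convex metric $f:C\to[0,1]$ with minimum $f^*$, and an accuracy $\varepsilon\in(0,1/2)$. A **Tuner** must return $z\in C$ with $f(z)\le f^*+\varepsilon$, with probability at least $2/3$.

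**Definition 2.2.** A **Run** evaluates one configuration $z\in C$. Under **Value Feedback** with precision $\delta\in(0,1/2)$, it returns a number within $\delta$ of $f(z)$. Under **Gradient Feedback**, it returns $f(z)$ and a subgradient, if one exists. We set $p=2$ for value feedback and $p=1$ for gradient feedback.

**Definition 2.3.** A **Reconfiguration Cost** is a monotone function $c$ on subsets of $[d]$ with $c(\emptyset)=0$. A run costs $c(F)$, where $F$ is the set of parameters in which it differs from the previous run. The first run costs $c([d])$. We define
$$c_k=\min\{c(F):|F|=d-k+1\},\qquad M_p=\max_{1\le k\le d}k^pc_k .$$

**Example 2.4.** Let $h<d$ parameters be heavy. Any change involving one of them costs $c_H$, and any other change costs $c_L\le c_H$. Then $M_p=\max(h^pc_H,\,d^pc_L)$. Alternatively, let parameters have prices $b_1\ge\dots\ge b_d$ that add up. Then $c_k=b_k+\dots+b_d$, and $M_1$ is within a factor $1+\ln d$ of $\sum_i i\,b_i$.

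**Definition 2.5.** Integers $0=k_0<k_1<\dots<k_J=d$ divide the parameters into **Tiers** $B_\ell=\{k_{\ell-1}+1,\dots,k_\ell\}$, heaviest first. A run is an **$\ell$-Change** if it is the first run or differs from the previous run in one of the first $k_\ell$ parameters. We write $n_\ell$ for the least power of two that is at least $k_\ell$.

## 3 System Overview

A *slice of depth $k$* is the set of all points of $\mathbb R^d$ with given values in the first $k$ coordinates. A *cut opened at $q$* is an affine function $A$ with $A(q)\ge0$. The value $A(q)$ is known when the cut is opened. Its slopes arrive later, one tier at a time, lightest tier first.

DeCut works in nested phases. A tier-$\ell$ phase receives a convex potential $\Phi$ and an affine projection $\pi$ onto a slice $S$ of depth $k_{\ell-1}$. It fixes tier $\ell$, collects cuts, and uses them to raise the minimum of $\Phi$.

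**Algorithm 1** (DeCut).

*Main.* Set $\Phi\leftarrow\Phi_{\rm init}$. Repeat $Qn_1$ times: $\Phi\leftarrow\mathrm{Phase}(1,\Phi,\mathrm{id})$. Return the best configuration found.

*Phase$(\ell,\Phi,\pi)$.*

1. Compute a minimizer $T_0$ of $\Phi$.
2. Use $T_0$ to fix tier $\ell$. This gives a slice $S'\subset S$, a projection $\pi'$, and a potential $\Phi'$.
3. If $\ell=J$, open a cut at the single point of $S'$. Otherwise, repeat $n_{\ell+1}/n_\ell$ times: $\Phi'\leftarrow\mathrm{Phase}(\ell+1,\Phi',\pi')$.
4. Measure the tier-$\ell$ slopes of all cuts opened during Line 3.
5. Return $\Phi+\sum_A\lambda_AP_A$. The sum ranges over those cuts, $P_A$ is a penalty, and the weights $\lambda_A\ge0$ are chosen to raise the minimum by at least $g_\ell$.

Section 4 specifies the cuts and Line 4. Section 5 specifies the potentials, the penalties, and Line 2. The constants are
$$r=\frac{\varepsilon^2}{256d},\quad \eta=\frac1{\log_2(1/r)},\quad \theta=\frac{\eta}{100J},\quad \alpha=\frac{36\theta}{\eta},\quad \gamma=\frac{\theta^2\eta}{54},$$
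$$\beta_\ell=3(1+10\theta)^{\ell-1},\qquad g_\ell=\frac{\gamma}{n_\ell}(1+2\alpha)^{\ell-J},\qquad Q=\Big\lceil\frac{3J(3+\ln(1/r))}{\gamma}\Big\rceil .$$
They satisfy $\eta\le1/2$, $r^\eta=1/2$, $\beta_\ell\le4$ for $\ell\le J+1$, and $\gamma/3\le n_\ell g_\ell\le\gamma$. There are exactly $Qn_\ell$ phases of tier $\ell$, and
$$Q=O\big(J^3\log^4(d/\varepsilon)\big).$$

## 4 Evaluating Configurations

### 4.1 Evaluation Overview

We first normalize $C$. Delete each coordinate that, on $C$, is an affine function of earlier coordinates, and drop any tier that becomes empty. The first $k$ original coordinates are determined by the surviving ones among them. Hence, bounds on changes in the reduced problem carry over to the original one.

The reduced set is full-dimensional, unless $C$ is a single point and there is nothing to do. By John's theorem and a Cholesky factorization, a lower-triangular affine map now gives $\frac1d\mathbb B\subseteq C\subseteq\mathbb B$. Such a map preserves $\ell$-changes.

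Let $z^\circ$ minimize $f$, and put
$$C'=(1-\varepsilon/8)C,\qquad z^*=(1-\varepsilon/4)z^\circ,\qquad G=16d/\varepsilon .$$
Convexity gives $f(z^*)\le f^*+\varepsilon/4$, as well as $z^*+\frac2G\mathbb B\subseteq C'$ and $C'+\frac2G\mathbb B\subseteq C$. On $C'+\frac1G\mathbb B$, all subgradients of $f$ therefore have norm at most $G$.

The cut opened at $q$ is defined as follows.

- If $q\notin C'$, choose a unit vector $a$ with $a\cdot q\ge\max_{x\in C'}a\cdot x$, and set $A(y)=\frac12(a\cdot y-\max_{x\in C'}a\cdot x)$. This needs no runs.
- If $q\in C'$, set $A(y)=\hat v\cdot(y-q)/(4G)$. Under gradient feedback, $\hat v$ is the subgradient from one run at $q$, made when the cut is opened. Under value feedback, $\hat v$ is measured as described next.

A cut is **Valid** if $|\nabla A|\le1$ and $-1\le A(z^*)\le-r$. Cuts of the first kind are valid, since they satisfy $-1\le A(z^*)\le-1/G$.

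### 4.2 Replaying Configurations

Under value feedback, we set
$$\kappa=\frac{\varepsilon}{2000\,QGd^2},\qquad \rho_\ell=\kappa^{2(J-\ell)+1},\qquad s_\ell=\kappa\rho_\ell,$$
and assume $\delta\le\kappa^{2J+1}$.

In Line 4, a tier-$\ell$ phase draws one fresh offset $\omega_\ell$, uniform on $[0,\rho_\ell]^{B_\ell}$ and zero elsewhere. For each point $q\in C'$ at which a cut was opened during the phase, let $q_\ell=q_{\ell+1}+\omega_\ell$, where $q_{J+1}=q$.

The phase makes one pass of runs through the points $q_\ell$, in the order of opening. For each $i\in B_\ell$, it makes one more pass through the points $q_\ell+s_\ell e_i$. The estimate $\hat v_i$ is the resulting forward difference divided by $s_\ell$.

**Lemma 4.1.** *For each $m$, the number of $m$-changes is at most $2Qk_m$ under gradient feedback and at most $6Qk_m^2$ under value feedback. The bounds for $m=J$ also bound the total number of runs.*

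*Proof.* Under gradient feedback, all runs in a tier-$m$ phase agree in the first $k_m$ coordinates. There are $Qn_m\le 2Qk_m$ such phases.

Under value feedback, we split the runs into consecutive segments on which the first $k_m$ coordinates are constant. Line 3 of a tier-$m$ phase forms one segment. Every other run belongs to a pass of some tier $\ell\le m$.

Within such a pass, points from the same tier-$m$ phase are consecutive. They agree in the first $k_m$ coordinates, including offsets. The pass thus has at most $n_m/n_\ell$ segments, and the total is at most
$$Qn_m+\sum_{\ell\le m}Qn_\ell\,(|B_\ell|+1)\frac{n_m}{n_\ell}=Qn_m(1+k_m+m)\le6Qk_m^2 .$$
For $m=J$, each segment has at most one run. ∎

### 4.3 Accuracy of Delayed Slopes

Different tiers are measured at different points. The separation of scales ensures that the measurements still fit a single subgradient.

**Lemma 4.2.** *With probability at least $0.9$, every cut opened at a point $q\in C'$ with $f(q)>f^*+3\varepsilon/4$ is valid. Under gradient feedback, this always holds.*

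*Proof.* Consider value feedback. All points used below are within $2\sqrt d\,\kappa\le1/G$ of $q$, so $f$ is $G$-Lipschitz there. For $i\in B_\ell$, put
$$D_i^\pm=\pm\big(f(q_\ell\pm s_\ell e_i)-f(q_\ell)\big)/s_\ell .$$
Convexity gives $D_i^+\ge D_i^-$.

Condition on the history before $\omega_\ell$ is drawn, and on all entries of $\omega_\ell$ except its $i$-th entry $x$. Then $D_i^-(x)=D_i^+(x-s_\ell)$ and $|D_i^+|\le G$. The integral over $x\in[0,\rho_\ell]$ telescopes, so
$$\mathbb E[D_i^+-D_i^-]\le2Gs_\ell/\rho_\ell=2G\kappa .$$
There are at most $2Qd$ cuts. By Markov's inequality, with probability at least $0.9$, the sum of $D_i^+-D_i^-$ over all cuts and coordinates is at most $40Qd^2G\kappa=\varepsilon/50$. Assume this event.

Let $v$ be a subgradient at $q_1$. Then $v_i$ lies between the backward and forward difference quotients at $q_1$ with step $s_\ell$. Since $|q_1-q_\ell|\le\sqrt d\,\kappa s_\ell$,
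$$D_i^--2G\sqrt d\,\kappa\le v_i\le D_i^++2G\sqrt d\,\kappa .$$
Also, $|\hat v_i-D_i^+|\le2\delta/s_\ell\le2\kappa$. Hence $|\hat v-v|\le\varepsilon/50+4Gd\kappa\le\varepsilon/16$.

As $|q_1-q|\le\sqrt d\,\kappa$, the subgradient inequality gives
$$v\cdot(z^*-q)\le f(z^*)-f(q)+2G\sqrt d\,\kappa\le-3\varepsilon/8 .$$
Since $|z^*-q|\le2$, we get $\hat v\cdot(z^*-q)\le-\varepsilon/4$, so $A(z^*)\le-\varepsilon/(16G)=-r$. Finally, $|\hat v|\le2G$ gives $|\nabla A|\le1/2$ and $A(z^*)\ge-1$.

Under gradient feedback, the last paragraph applies with $q_1=q$ and $\hat v=v$. ∎

## 5 Choosing Configurations

A **Frame** is a pair $T=(z,L)$ of a point $z\in\mathbb R^d$ and a $d\times d$ matrix with columns $l_i$. It represents the ellipsoid $z+L\mathbb B$. The potential rewards frames for being wide, especially along heavy parameters, and penalizes them for crossing cuts.

Let $w_i=1/n_\ell$ for $i\in B_\ell$, so that $\sum_iw_i\le J$. For a vector $X$ of any length, let
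$$N(X)=|X|^{1+\eta}.$$
The exponent is close enough to one that $N$ behaves like a norm on the scales between $r$ and $1$. Unlike a norm, $N$ is curved in every direction.

The initial potential is defined on frames with $L$ lower triangular and positive diagonal:
$$\Phi_{\rm init}(T)=\sum_iw_i\big[N(r,z_i,L^\top e_i)-\ln L_{ii}\big].$$

Let $\pi$ be an affine projection onto a slice $S$ of depth $k$, with linear part $\Pi$.

**Definition 5.1.** A **Potential** for $(k,\pi)$ is a function
$$\Phi(T)=\sum_j\lambda_jN(X_j(T))+\psi(z)-\sum_iw_i\ln\varphi_i(l_i),\qquad X_j(T)=\big(r,\;A_j(z),\;(a_j\cdot l_i)_{i>m_j}\big),$$
on a nonempty domain $\{T:\ l_i\in V_i\text{ and }\varphi_i(l_i)>0\text{ for all }i\}$. Here, $\lambda_j\ge0$ and $m_j\le k$. The functions $\psi$ and $A_j$ are affine, and $a_j=\nabla A_j$. Each $V_i$ is a subspace and each $\varphi_i$ is linear. We require that:

- the first sum is finite and contains the $d$ terms $w_iN(r,z_i,L^\top e_i)$;
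- for $i>k$, we have $V_i=\{y:(\Pi y)_{i'}=0\text{ for }k<i'<i\}$ and $\varphi_i(y)=(\Pi y)_i$.

A potential is smooth and convex on its relatively open domain. It grows superlinearly and diverges at the boundary. Its sublevel sets are therefore compact, and it has a minimizer. The function $\Phi_{\rm init}$ is a potential for $(0,\mathrm{id})$.

From here through Section 6.1, when discussing a tier-$\ell$ phase, we write $k=k_{\ell-1}$, $k'=k_\ell$, and $B=B_\ell$. We identify $\mathbb R^B$ with the vectors supported on $B$.

**Fixing a tier (Line 2).** Let $T_0=(z_0,L_0)$ minimize $\Phi$, with columns $l_i^0$. The matrix $U=((\Pi l_i^0)_{i'})_{i',i>k}$ is lower triangular with positive diagonal. Set
$$S'=\{y\in S:\ y_i=\pi(z_0)_i\text{ for all }i\in B\}.$$
For each $y\in\mathbb R^d$, there is a unique $u\in\mathbb R^B$ with $\pi(y-L_0u)\in S'$. Define $\pi'(y)$ to be that point.

Then $\pi'$ is an affine projection onto $S'$, and $\pi'\circ\pi=\pi'$. Its linear part $\Pi'$ vanishes on $L_0\mathbb R^B$. For $i>k'$, define $V_i'$ and $\varphi_i'$ from $\Pi'$ as in Definition 5.1. By construction,
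$$\Pi'y=\Pi y\ \text{ for }y\in V_i,\qquad V_i'=V_i+L_0\mathbb R^B\qquad(i>k').\tag{1}$$
Let $\Phi'$ be given by the formula for $\Phi$, with $V_i',\varphi_i'$ replacing $V_i,\varphi_i$ for $i>k'$. It is a potential for $(k',\pi')$. By (1), it extends $\Phi$ to a larger domain.

The heavy coordinates of the frame remain free in $\Phi'$, although the actual configuration has been fixed. This lets us pass between tiers at a relative loss of only $\alpha=O(1/J)$.

**Penalties (Line 5).** For a cut $A$ with gradient $a$, let
$$Y_A(T)=\big(r,\;A(\pi(z)),\;(a\cdot\Pi l_i)_{i>k}\big),\qquad P_A(T)=N(Y_A(T))+\beta_\ell\,A(\pi(z)).$$
The penalty depends only on the restriction of $A$ to $S$. That restriction is known after Line 4, so heavier slopes are not needed. Adding nonnegative multiples of penalties to a potential for $(k,\pi)$ gives another one.

## 6 Theoretical Analysis

### 6.1 Progress of Delayed Cutting Planes

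The following theorem allows arbitrary slopes. In particular, they may be chosen by an adversary at the moment they are revealed.

**Theorem 6.1 (Delayed Cutting Planes).** *Weights as required in Line 5 always exist. Moreover, at least one cut opened by Algorithm 1 is not valid.*

The proof uses four lemmas. Let $D(X',X)=N(X')-N(X)-\nabla N(X)\cdot(X'-X)$. All arguments of $N$ below have first entry $r$, so segments between them avoid the origin.

**Lemma 6.2.** *Let $R=|X|+|\Delta|$.*

*(a) $D(X+\Delta,X)\ge\frac\eta2|\Delta|^2R^{\eta-1}\ge\frac\eta4|X|^{\eta-1}|\Delta|\min(|\Delta|,|X|)$.*

*(b) If $|e|\le\theta|\Delta|$, then $D(X+\Delta+e,X)\le(1+\alpha)D(X+\Delta,X)$.*

*Proof.* The eigenvalues of $\nabla^2N(Z)$ lie between $\eta|Z|^{\eta-1}$ and $\frac32|Z|^{\eta-1}$. On the segment from $X$ to $X+\Delta$ we have $|Z|\le R$, which gives the first inequality of (a). The second follows from $R^\eta\ge|X|^\eta$ and $R\le2\max(|X|,|\Delta|)$.

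For (b), we first show that
$$|\nabla N(X+\Delta)-\nabla N(X)|\le9|\Delta|(|X|+|\Delta|)^{\eta-1}.\tag{2}$$
If $|\Delta|\le|X|/2$, the segment has $|Z|\ge R/3$, and the Hessian bound applies. Otherwise, $|\Delta|\ge R/3$, and each gradient has norm at most $\frac32R^\eta$.

The right side of (2) increases with $|\Delta|$. On the segment from $X+\Delta$ to $X+\Delta+e$, the distance to $X$ is at most $2|\Delta|$. The gradient of $D(\cdot,X)$ there has norm at most $18|\Delta|R^{\eta-1}$. So $D$ grows by at most $18\theta|\Delta|^2R^{\eta-1}$, which is at most $\alpha D(X+\Delta,X)$ by (a). ∎

Fix a tier-$\ell$ phase, with $\Phi'$ as created in Line 2. Write
$$X_j^0=X_j(T_0),\qquad \mu_j=(1+\eta)\lambda_j|X_j^0|^{\eta-1},\qquad H=\sum_j\mu_ja_ja_j^\top .$$
For $y\in\mathbb R^d$, let $[y]=U^{-1}(\Pi y)_{>k}$. In particular, $[l_i^0]=e_i$ for $i>k$.

**Lemma 6.3.** *For all $i>k$ and $y\in\mathbb R^d$,*
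$$l_i^0\cdot Hy=w_i[y]_i.\tag{3}$$
*Moreover, $T_0$ minimizes $\Phi'$.*

*Proof.* Since all $m_j\le k$, column $i$ appears in every $X_j$. Differentiating $\Phi$ at $T_0$ in that column, along $y\in V_i$, gives
$$l_i^0\cdot Hy=w_i(\Pi y)_i/U_{ii}=w_i[y]_i .$$
This proves (3) on $V_i$.

Let $k<i'<i$. Then $l_i^0\in V_{i'}$, so the identity just proved for $i'$ gives $l_{i'}^0\cdot Hl_i^0=0$. By symmetry of $H$, (3) also holds for $y=l_{i'}^0$. These vectors and $V_i$ span $\mathbb R^d$, so (3) holds everywhere.

By (1), the only new directions in the domain of $\Phi'$ move a column $i>k'$ along some $l_{i'}^0$ with $i'\in B$. The derivative at $T_0$ in such a direction vanishes, because $l_i^0\cdot Hl_{i'}^0=0$ and $\varphi_i'(l_{i'}^0)=0$. By convexity, $T_0$ minimizes $\Phi'$. ∎

For a frame $T$ in the domain of $\Phi$, let $\Gamma(T)=\Phi(T)-\Phi(T_0)$ and $\Delta_j=X_j(T)-X_j^0$. The derivative of $\Phi$ vanishes at $T_0$, so
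$$\Gamma(T)=\sum_j\lambda_jD(X_j^0+\Delta_j,X_j^0)+E(L).\tag{4}$$
Here, $E(L)\ge0$ is the Bregman divergence of the logarithmic terms. It does not depend on $z$.

The next lemma shows that every nearly optimal frame, after projection by $\pi$, meets the chosen slice close to its own center.

**Lemma 6.4.** *If $\Gamma(T)\le\gamma/n_\ell$, there is $u\in\mathbb R^B$ with $|u|\le\theta$ and $\pi(z+Lu)\in S'$.*

*Proof.* Put $w=1/n_\ell$. By (4) and Lemma 6.2(a),
$$\sum_j\mu_j|\Delta_j|\min(|\Delta_j|,|X_j^0|)\le6\Gamma(T)/\eta\le\theta^2w/9.\tag{5}$$
For $u\in\mathbb R^B$ with $|u|\le1$, let $y(u)=z-z_0+(L-L_0)u$. The vector $\Delta_j$ contains $a_j\cdot(z-z_0)$ and all entries $a_j\cdot(l_i-l_i^0)$ with $i\in B$. Hence $|a_j\cdot y(u)|\le\sqrt2\,|\Delta_j|$.

Take a unit vector $e\in\mathbb R^B$ and put $\zeta_j=a_j\cdot L_0e$. Then $|\zeta_j|\le|X_j^0|$. By (3),
$$\sum_j\mu_j\zeta_j^2=w,\qquad w\;e\cdot[y(u)]_B=\sum_j\mu_j\zeta_j\,(a_j\cdot y(u)).$$
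For the terms with $|\Delta_j|\le|X_j^0|$, use Cauchy–Schwarz and (5). For the others, use $|\zeta_j|\le|X_j^0|$ and (5). This gives
$$w\;e\cdot[y(u)]_B\le\sqrt2\Big(\sqrt{w\cdot\theta^2w/9}+\theta^2w/9\Big)\le\theta w .$$
Thus the affine map $u\mapsto-[y(u)]_B$ sends the unit ball of $\mathbb R^B$ into the ball of radius $\theta$. By Brouwer's theorem, it has a fixed point $u$ with $|u|\le\theta$. For that point,
$$[z+Lu-z_0]_B=[y(u)]_B+u=0 .$$
Since $U$ is lower triangular and $B$ indexes its leading block, $\Pi(z+Lu-z_0)$ vanishes on $B$. This means that $\pi(z+Lu)\in S'$. ∎

Let $P_A'$ denote the penalty formed with $k'$, $\pi'$, and $\beta_{\ell+1}$. This is the penalty used by the sub-phases, which do not know the tier-$\ell$ slopes. We show that a small shift turns a frame that respects the completed cuts into one that respects the incomplete cuts.

**Lemma 6.5.** *Let $T$ and $u$ be as in Lemma 6.4. Put $\hat z=z+(L-L_0)u$ and $\hat T=(\hat z,L)$. Then $\Gamma(\hat T)\le(1+\alpha)\Gamma(T)$. Every affine function $A$ with $P_A(T)\le0$ satisfies $P_A'(\hat T)\le0$ and $A(\pi'(\hat z))<0$.*

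*Proof.* The vectors $X_j(\hat T)$ and $X_j(T)$ differ in one entry, by $a_j\cdot(L-L_0)u$. This has size at most $\theta|\Delta_j|$. The first claim follows from (4) and Lemma 6.2(b).

Write $Y=Y_A(T)=(r,t,\xi)$. Since $\Pi'L_0u=0$, $\pi'\circ\pi=\pi'$, and $\pi(z+Lu)\in S'$,
$$\pi'(\hat z)=\pi'(z+Lu)=\pi(z+Lu).$$
Therefore, $\hat t:=A(\pi'(\hat z))=t+\xi_B\cdot u$. By (1), the argument of $N$ in $P_A'(\hat T)$ is $\hat Y=(r,\hat t,\xi_{>k'})$. Cauchy–Schwarz gives $\hat t^2\le(1+\theta^2)(t^2+|\xi_B|^2)$, so $N(\hat Y)\le(1+\theta^2)N(Y)$.

From $P_A(T)\le0$, we get $-t\ge r^\eta|Y|/\beta_\ell\ge|Y|/8$. Hence $-\hat t\ge-t-\theta|Y|\ge(1-8\theta)(-t)>0$, and
$$N(\hat Y)\le(1+\theta^2)\beta_\ell(-t)\le\frac{1+\theta^2}{1-8\theta}\,\beta_\ell(-\hat t)\le\beta_{\ell+1}(-\hat t).$$
The last step uses $\theta\le1/200$. ∎

*Proof of Theorem 6.1.* We establish Line 5 by downward induction on $\ell$.

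*Step 1: no frame with $\Gamma(T)\le g_\ell$ has $P_A(T)\le0$ for all cuts of the phase.* Suppose that $T$ is such a frame. Since $g_\ell\le\gamma/n_\ell$, Lemma 6.5 provides $\hat T$.

If $\ell=J$, then $S'$ is the single point $q$ at which the cut was opened. Lemma 6.5 gives $A(q)<0$, contradicting $A(q)\ge0$.

If $\ell<J$, the sub-phases end with a potential $\Phi''=\Phi'+\sum_A\lambda_A'P_A'$, where all $\lambda_A'\ge0$. By induction and Lemma 6.3,
$$\min\Phi''\ge\min\Phi+\frac{n_{\ell+1}}{n_\ell}g_{\ell+1}=\min\Phi+(1+2\alpha)g_\ell .$$
But Lemma 6.5 gives
$$\Phi''(\hat T)\le\Phi'(\hat T)=\Phi(\hat T)\le\min\Phi+(1+\alpha)g_\ell ,$$
a contradiction.

*Step 2: the weights exist.* Consider all pairs $(x,s)$ for which some frame has $P_A(T)\le x_A$ for all cuts of the phase and $\Gamma(T)\le s$. This set is convex and upward closed. It is closed because the sublevel sets of $\Phi$ are compact. By Step 1, it does not contain $(0,g_\ell)$.

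Strict separation gives $\lambda_A\ge0$, $\lambda_0\ge0$, and $\tau>0$ with
$$\sum_A\lambda_AP_A(T)+\lambda_0\Gamma(T)\ge\lambda_0g_\ell+\tau\qquad\text{for all }T .$$
If $\lambda_0>0$, divide by $\lambda_0$. Otherwise, multiply by $g_\ell/\tau$ and use $\Gamma\ge0$. Either way, we obtain the weights for Line 5. This completes the induction.

*Step 3: not all cuts are valid.* We have $\Phi_{\rm init}\ge0$, because $N(r,z_i,L^\top e_i)\ge L_{ii}^{1+\eta}\ge\ln L_{ii}$. The final potential of the main loop therefore has minimum at least
$$Qn_1g_1\ge Q\gamma/3\ge J(3+\ln(1/r)).$$
Suppose that all cuts are valid, and let $T^*=(z^*,rI)$. For a cut with gradient $a$ and $t=A(z^*)\in[-1,-r]$, the tier-1 penalty is
$$P_A(T^*)=N(r,t,ra)+3t\le(\sqrt3\,|t|)^{1+\eta}-3|t|\le0 .$$
So the final potential at $T^*$ is at most $\Phi_{\rm init}(T^*)\le J(2+\ln(1/r))$, a contradiction. ∎

### 6.2 Reconfiguration Cost of DeCut

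Among the points $q\in C'$ at which cuts were opened, DeCut returns one with the smallest measured value. Under value feedback, it uses the value measured at $q_J$. If there is no such point, it returns any point of $C$.

**Theorem 6.6 (Changes of DeCut).** *Consider any tuning instance and any $J$ tiers, and recall that $Q=O(J^3\log^4(d/\varepsilon))$.*

*(a) Under gradient feedback, DeCut is deterministic and returns an $\varepsilon$-optimal configuration. For every $\ell$, it makes at most $2Qk_\ell$ $\ell$-changes.*

*(b) Under value feedback with precision $\delta\le\kappa^{2J+1}=(\varepsilon/d)^{O(J)}$, it returns an $\varepsilon$-optimal configuration with probability at least $0.9$. For every $\ell$, it makes at most $6Qk_\ell^2$ $\ell$-changes.*

*In particular, take $k_\ell=\min(2^{\ell-1},d)$. Then, for all $k$ simultaneously, the number of runs that change any of the first $k$ parameters is*
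$$O\big(k^p\log^3(2d)\log^4(d/\varepsilon)\big).$$

*Proof.* The counts are those of Lemma 4.1. On the event of Lemma 4.2, Theorem 6.1 implies that some cut was opened at a point $q\in C'$ with $f(q)\le f^*+3\varepsilon/4$. Each measured value is within $\delta+G\sqrt d\,\kappa\le\varepsilon/8$ of the corresponding $f(q)$. Hence the returned point is $\varepsilon$-optimal.

For the last claim, $J=O(\log 2d)$, and each $k$ has a tier with $k\le k_\ell<2k$. ∎

The same bounds on changes hold for noisy benchmarks. If each run has independent, centered noise that is sub-Gaussian with a constant parameter, repeat it $O(\delta^{-2}\log(Qd))$ times and average. Repetitions cause no changes, and all averages have precision $\delta$ with probability at least $0.9$. The number of runs is then polynomial in $d/\varepsilon$ for a fixed number of tiers, and quasi-polynomial for $J=O(\log 2d)$. We do not claim that this number of noisy runs is optimal.

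**Theorem 6.7 (Cost of DeCut).** *For every reconfiguration cost $c$, there is an ordering of the parameters, with $J=O(\log 2d)$ tiers, for which DeCut pays*
$$O\big(M_p\log^4(2d)\log^4(d/\varepsilon)\big)$$
*on every tuning instance. Under value feedback, precision $(\varepsilon/d)^{O(\log 2d)}$ suffices.*

*Proof.* Let $m=\lfloor\log_2d\rfloor$. For $0\le j\le m$, let $F_j$ attain $c_{2^j}$. Its complement has $2^j-1$ elements. Let $K_j$ be the union of the complements of $F_0,\dots,F_j$, and let $K_{m+1}=[d]$. Then $K_0=\emptyset$ and $|K_j|<2^{j+1}$.

Order the parameters so that every $K_j$ is a prefix. Use the distinct nonempty prefixes to define the tiers.

A run that changes a parameter in $K_{j+1}$ but none in $K_j$ changes a subset of $F_j$. It costs at most $c_{2^j}$. By Theorem 6.6, there are $O(Q2^{jp})$ such runs, so together they cost $O(QM_p)$. Sum over $j$ and add $c_1\le M_p$ for the first run. ∎

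### 6.3 Optimality

**Theorem 6.8 (Lower Bounds).** *Let $\varepsilon\le1/(8\sqrt d)$. Put $\Lambda_1=\log(2d)$ and $\Lambda_2=\log^2(2d)\log(2d/\delta)$. The following hold for randomized tuners.*

*(a) On $C=[-1,1]^d$ and for each $k$, every tuner makes $\Omega(k^p/\Lambda_p)$ runs that change one of the first $k$ parameters, in the worst case. The first run counts as a change.*

*(b) For every reconfiguration cost, there is a polytope $C$ on which every tuner has worst-case cost $\Omega(M_p/\Lambda_p)$. If $c(F)=\max_{i\in F}b_i$ for prices $b_i\ge0$, one can take $C=[-1,1]^d$.*

*Proof.* Appendix A gives families of metrics on $[-1,1]^k$ that require $\Omega(k^p/\Lambda_p)$ runs. Their feedback is a fixed function of the configuration, so repeating a run reveals nothing.

For (a), apply these metrics to the first $k$ coordinates. Only runs that change one of those coordinates give new information.

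For (b), choose $k$ attaining $M_p$. Let $W$ be a $d\times k$ Vandermonde matrix with distinct nodes, and transfer the metrics to $C=W[-1,1]^k$. Any $k$ rows of $W$ are independent, so distinct points of $C$ differ in at least $d-k+1$ coordinates. Every informative run therefore costs at least $c_k$.

If $c(F)=\max_{i\in F}b_i$, sort the prices in decreasing order. Then $c_k=b_k$, and (a) gives the bound on the cube. ∎

At the precision used in Theorem 6.7, $\log(1/\delta)$ is polylogarithmic. So for $\varepsilon\le1/(8\sqrt d)$, the worst-case cost of convex tuning is
$$\tilde\Theta\big(\max_kk^2c_k\big)\ \text{ with values},\qquad\tilde\Theta\big(\max_kk\,c_k\big)\ \text{ with subgradients}.$$

## 7 Comparison to Baselines

Consider $h$ heavy parameters as in Example 2.4. The *flat* baseline is a standard cutting-plane method [4], combined with finite differences [6] under value feedback. The *nested* baseline solves the light problem for each heavy setting that it tries. The table lists their standard guarantees, without logarithms.

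| Method | Heavy changes (values) | Runs (values) | Heavy changes (gradients) | Runs (gradients) |
|---|---|---|---|---|
| Flat | $hd$ | $d^2$ | $d$ | $d$ |
| Nested | $h^2$ | $h^2d^2$ | $h$ | $hd$ |
| DeCut | $h^2$ | $d^2$ | $h$ | $d$ |
| Lower bound | $h^2$ | $d^2$ | $h$ | $d$ |

For instance, take value feedback with $h=\sqrt d$, $c_H=d$, and $c_L=1$. The cost guarantees are $d^{2.5}$ for flat search, $d^3$ for nested search, and $d^2$ for DeCut. DeCut opens only $O(d/h)$ cuts per heavy phase. It does not try to solve the light problem within any one phase.

## 8 Related Work

The separation of heavy and light parameters, and the use of delayed evaluation to share reconfigurations, come from UDO [1]. Movement costs have also been studied for bandits on metric spaces [13] and for Bayesian optimization of pipelines, where changing an early stage is expensive [14]. Those papers bound regret without exploiting convexity, so their guarantees are not comparable to ours.

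Without reconfiguration costs, high-accuracy convex minimization takes $\tilde\Theta(d)$ subgradients [2–4]. For function values, Protasov [5] and Lee, Sidford, and Vempala [6] gave $\tilde O(d^2)$ upper bounds. Kerger [7] and Zhang et al. [8] proved nearly matching lower bounds for exact values, for deterministic and randomized algorithms respectively. The query bounds in Appendix A are of this known kind and are included for completeness.

The closest algorithms are recursive cutting-plane methods. Blanchard, Zhang, and Jaillet [9] nest Vaidya's method over blocks of variables to save memory. Their outer blocks change rarely, but the numbers of oracle calls multiply across blocks. Gradient sliding [11] and the saddle-point method of Fomin and Gasnikov [12] reduce such products using smoothness or conditioning of one part of the problem. Dong et al. [10] obtain additive cutting-plane bounds for a sum of functions with known supports and separate oracles. Our metric is a single nonsmooth black box. To our knowledge, the simultaneous bounds of Theorem 6.6 are new even for two tiers.

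Several ingredients have earlier sources. Optimizing over ellipsoids that respect the cuts goes back to Tarasov, Khachiyan, and Erlikh [3]. Randomly shifted finite differences come from [6], and our separation of scales resembles lexicographic differentiation [16]. The information argument in Appendix A follows lower bounds for distributed estimation [15]. The new elements are the curved, tier-weighted potential and the nearly lossless transfer between tiers in Lemmas 6.3–6.5.

## 9 Conclusion

For convex metrics and sufficiently precise feedback, light parameters add only logarithmic factors to the number of heavy changes. One schedule of delayed measurements achieves this for every prefix of the parameter ordering. At high accuracy, a suitable ordering makes it nearly optimal in the worst case for every monotone reconfiguration cost.

## A Query Lower Bounds

We show that a tuner on $[-1,1]^k$, with $k\le d$ and $\varepsilon\le1/(8\sqrt d)$, needs $m=\Omega(k^p/\Lambda_p)$ runs in the worst case.

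**Gradient feedback.** For uniform $\sigma\in\{\pm1\}^k$, let $f_\sigma(x)=\max_i(1-\sigma_ix_i)/2$. Return the gradient of the first maximizing piece. Each query has at most $2k$ possible answers, and the signs of an $\varepsilon$-optimal point equal $\sigma$.

For a fixed random seed, the tuner thus succeeds on at most $(2k)^m$ sign vectors. Hence $(2k)^m\ge\frac23\,2^k$, which gives the bound. The case $k=1$ also shows that one run is necessary under either feedback. This settles the value bound for bounded $k$.

**Value feedback.** Let $k$ be large, and let $n$ be the largest odd integer at most $k/(100\ln k)$. Draw independent uniform rows $a_1,\dots,a_n\in\{\pm1\}^k$, and let
$$f(x)=\max_i\Big(\frac12+\frac{a_i\cdot x}{2k}\Big).$$
Values are rounded down to multiples of $\delta$.

Consider $x=-\mathrm{sign}(\sum_ia_i)$. Each $a_i\cdot x$ is a sum of $k$ independent signs. By Khintchine's inequality, each sign has mean at most $-1/\sqrt{2n}$. By Hoeffding's inequality, $a_i\cdot x\le-k/(2\sqrt n)$ for all $i$, except with probability $ne^{-k/(50n)}\le1/6$.

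Let $\hat x$ be the tuner's output and $Z=\sum_ia_i\cdot\hat x$. With probability at least $1/2$, all $a_i\cdot\hat x$ are at most $-k/(2\sqrt n)+2k\varepsilon\le-k/(4\sqrt n)$. Therefore,
$$\mathbb EZ^2\ge k^2n/32.\tag{6}$$

We simulate each run by a protocol in which the rows speak in a fresh, public random order. A row announces its rounded value if that value strictly exceeds all earlier ones in this run. Otherwise, it passes. The expected number of announcements per run is at most $1+\ln n$. Encoding their positions and values shows that the whole transcript, given the orders and the tuner's seed, has entropy
$$\mathcal H=O\big(m\log n\,\log(n/\delta)\big).$$

Each message depends on one row, the public randomness, and earlier messages. Given the randomness and any prefix of the transcript, the rows are therefore independent. Let $\bar a_i$ be the final posterior mean of row $i$, and let $I_i$ be the relative entropy of its posterior from the uniform law. Then $\sum_i\mathbb EI_i$ is the conditional mutual information between rows and transcript, so it is at most $\mathcal H$.

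For uniform $a$, we have $\mathbb Ee^{y\cdot a}\le e^{|y|^2/2}$ for all $y$, and $\mathbb Ee^{(a\cdot x)^2/(4k)}\le\sqrt2$ for $x\in[-1,1]^k$. The Donsker–Varadhan inequality gives
$$|\bar a_i|^2\le2I_i,\qquad\mathbb E\big[(a_i\cdot\hat x)^2\mid\text{transcript, randomness}\big]\le4kI_i+2k .$$
The posterior means are martingales that start at zero, and each message moves only the speaker's mean. Hence $\mathbb E|\sum_i\bar a_i|^2=\sum_i\mathbb E|\bar a_i|^2\le2\mathcal H$.

Splitting $\mathbb EZ^2$ into the squared conditional mean and the conditional variance yields
$$\mathbb EZ^2\le2k\mathcal H+4k\mathcal H+2kn .$$
With (6), this gives $\mathcal H=\Omega(kn)$. Therefore $m=\Omega\big(k^2/(\log^2k\,\log(k/\delta))\big)$. ∎
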